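# Matching Moments Cannot Replace Dropout: Counterexamples on Diagonal Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Kakade and Ma (2020) split dropout into an explicit penalty and a gradient noise. In their experiments, the noise can be exchanged for another with the same or a similar covariance. We show that such exchanges can fail at arbitrarily small step sizes, however many moments are matched. Our setting is a diagonal linear network trained on the squared loss with batch size one.

Given a moment of the noise, of any order, we construct a learning problem in dimension $O(N^2)$ on which that moment alone decides generalization. On one side of a threshold, a number of examples independent of $N$ suffices. On the other side, training fails even with $\Omega(N)$ examples, for every step size $\gamma\le N^{-10}$ and every stopping time polynomial in $1/\gamma$. One such problem is learned by standard dropout but not by mask averaging, covariance-matched noise injection, or the analytic regularizers of Wei et al.

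These problems use label noise and one input position that is never dropped. We also solve a six-position example that uses neither, where covariance matching leaves a constant fraction of the fit memorized in the small-step, long-time limit.

## 1 Introduction

Dropout (Srivastava et al., 2014) changes both the expected training objective and the randomness of each update. Wei, Kakade and Ma (2020) separated these effects using $\mathrm{Dropout}_k$, which averages the gradient over $k$ masks. Its objective does not depend on $k$, yet their language models on smaller corpora get worse as $k$ grows. They recover the lost performance by injecting symmetric noise that restores the covariance. They then remove the masks altogether, using an analytic penalty $R_{\rm approx}$ and an analytic noise $\xi_{\rm approx}$.

It is natural to ask whether these replacements can be given a guarantee, at least for a small step size $\gamma$. Existing theory is encouraging. Near a nondegenerate manifold of minimizers, the limit of SGD over $\gamma^{-2}$ steps depends on the noise only through its covariance (Li, Wang and Arora, 2022). If covariance is not enough over longer runs, one might still hope that a few more moments would be.

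This paper shows that no finite number of moments suffices in general. The $r$-th moment can act on its own time scale $\gamma^{-r}$, and it can decide between generalizing and memorizing. All our results concern diagonal linear networks with the squared loss, batch size one and a constant step size. The contributions are as follows.

1. **A threshold for each moment** (Theorem 3.1). Given a moment of the noise and a threshold, we design a problem that is learned from $O(1)$ examples when the moment lies on one side of the threshold. On the other side, training fails at every sample size from a constant up to $\Omega(N)$. This holds for all $\gamma\le N^{-10}$ over polynomially many steps, and early stopping does not help.

2. **Consequences for replacements of dropout** (Section 3.2). Consider any update rule in a broad class whose noise differs in law from dropout's at an optimally fitted example. It fails on some problem that dropout learns. A single problem defeats $\mathrm{Dropout}_k$ for every $k\ge2$, its covariance-corrected version, and the analytic regularizers with any fixed coefficients.

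3. **An exactly solved third-order effect** (Theorem 4.1). In a noiseless example with six positions and dropout rate $1/2$, we compute the limit of training on the time scale $\gamma^{-3}$. Under dropout, the features shared between examples eventually carry the whole fit. Under covariance-corrected $\mathrm{Dropout}_k$ with $k\ge2$, they carry a fraction $\frac45+\frac{13}{25k^2}$.

The distributions are designed, and the first construction can also be oriented so that dropout loses. The results therefore show that the methods are inequivalent. They do not rank the methods on natural data.

## 2 Preliminaries

**Model.** An input consists of $m+1$ positions $x_0,\dots,x_m\in\mathbb R^d$. The weights $w\in\mathbb R^d$ define coefficients $\beta_j=w_j^2/2$ and hidden activations $h_s=\langle\beta,x_s\rangle$. The prediction is $F(x)=\sum_{s=0}^m h_s$, and the test loss is $\mathbb E\,\frac12(F(x)-y)^2$.

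**Dropout.** Fix a rate $q\in(0,1)$ and let $\lambda=q/(1-q)$. Independently for $s=1,\dots,m$, let $\eta_s=-1$ with probability $q$ and $\eta_s=\lambda$ otherwise. Training uses the output $h_0+\sum_{s\ge1}(1+\eta_s)h_s$, so position $0$ acts as a skip connection. The expected loss is $\ell_\lambda$, where
$$\ell_\mu(h,y)=\frac12\Big(\sum_{s\ge0}h_s-y\Big)^2+\frac\mu2\sum_{s\ge1}h_s^2 .$$
In this model $R_{\rm approx}=\sum_{s\ge1}h_s^2$, so the analytic penalty reproduces the explicit effect exactly.

**Update rules.** A *rule* supplies a random vector $\psi(h,y)\in\mathbb R^{m+1}$ to backpropagate from the hidden layer. Each step draws a uniform training example and fresh randomness for $\psi$. It then sets $g=\sum_s\psi_sx_s$ and updates
$$w_j\leftarrow w_j(1-\gamma g_j).\tag{2.1}$$
We require three properties.

- **(R1)** $\mathbb E\,\psi=\nabla_h\ell_\mu$ for some $\mu>0$.
- **(R2)** $\psi$ is $\Lambda$-Lipschitz in $h$ and $|\psi(0,y)|\le\Lambda(1+|y|)$, for a random variable $\Lambda\ge1$ with all moments finite.
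- **(R3)** If $h_1=\dots=h_m=0$, then $\psi_0=h_0-y$.

The last property says that the skip connection receives no extra noise when there is nothing to drop. All three hold for the following rules.

- *Dropout* takes $\psi$ to be the gradient of the masked loss. $\mathrm{Dropout}_k$ averages $k$ independent copies.
- *Corrected* $\mathrm{Dropout}_k$ adds $\sqrt{(1-1/k)/2}$ times the difference of two further copies. It has the mean and covariance of dropout at every $(h,y)$.
- The *analytic rule* adds a fixed multiple of $\xi_{\rm approx}=\nabla_h[(F-y)\sum_{s\ge1}\nu_sh_s]$ to $\nabla_h\ell_\mu$. The $\nu_s$ are random signs, as in the implementation of Wei et al.
- The *Gaussian rule* draws $\psi$ from the Gaussian with dropout's mean $\bar\psi$ and covariance. For (R2), write it as $\bar\psi+\sum_\eta\sqrt{\Pr(\eta)}\,G_\eta(\psi_\eta-\bar\psi)$ with independent standard normal $G_\eta$.

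**Signature.** An example with $x_0=0$ and label $1$ is fitted optimally at $h^\circ=(0,1,\dots,1)/(m+\mu)$. The *signature* of a rule is its noise at that point,
$$\zeta=(\psi_1,\dots,\psi_m)(h^\circ,1).$$
It has mean zero by (R1). Since $(1+\eta_s)(\eta_s-\lambda)=0$, the signature of dropout is
$$\zeta_s=\frac{1+\eta_s}{m+\lambda}\sum_{s'\ne s}\eta_{s'} .\tag{2.2}$$

## 3 Disentangling the Moments of the Noise

**Theorem 3.1.** Fix an integer $r\ge2$, a vector $u\in\mathbb R^m$, a threshold $\tau$ (positive if $r$ is even), a sign $\sigma\in\{\pm1\}$ and $\varepsilon>0$. There are distributions $\mathcal D_N$ in dimension $d=2N^2+2^r+2$, with input entries and labels bounded independently of $N$, that have the following property.

Take any rule with $M:=\mathbb E\langle u,\zeta\rangle^r\ne\tau$, any $\delta>0$ and any integer $A>r$. Then there are constants $n_0,N_0,c>0$ such that the following holds whenever
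$$N\ge N_0,\qquad n_0\le n\le cN,\qquad 0<\gamma\le N^{-10}.$$
Train on $n$ independent examples from $\mathcal D_N$, starting from $w=(1,\dots,1)$. With probability at least $1-\delta$, for every integer $T\in[N^2\gamma^{-r},\gamma^{-A}]$:

- **(a)** If $\sigma(M-\tau)>0$, at least 99% of the first $T$ iterates have test loss at most $\varepsilon$.
- **(b)** If $\sigma(M-\tau)<0$, all of the first $T$ iterates have test loss at least $4^{-r}/50$, and at least 99% have test loss at least $1/5$.

The proof is in Appendix A. From now on we take $\varepsilon<4^{-r}/50$, and we say that the rule *learns* in case (a) and *fails* in case (b).

### 3.1 Isolating a Single Moment

By (2.1), a sufficiently small step changes a weighted sum $\sum_ja_j\log\beta_j$ by
$$-2\sum_{l\ge1}\frac{\gamma^l}{l}\sum_ja_jg_j^l .$$
We choose the data so that the terms with $l<r$ vanish for every realization of the noise.

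The tool is a classical identity for equal sums of powers, in the style of Prouhet (1851). Let $J=2^{r-1}$. For subsets $S\subseteq[r]$, list the numbers $|S|-r/2$ in two vectors $p^+,p^-\in\mathbb R^J$, according to the parity of $|S|$. The sum $\sum_S(-1)^{|S|}(|S|-r/2)^l$ is an $r$-th finite difference, so it is zero for $l<r$ and nonzero for $l=r$. After rescaling the two vectors and possibly swapping them,
$$\sum_j(p_j^+)^l-\sum_j(p_j^-)^l=\begin{cases}0,&l<r,\\-\sigma r/2,&l=r.\end{cases}\tag{3.1}$$
Each vector sums to zero, because the two sums are equal and their total is zero.

The features are:

- $J$ *signals* and $J$ *decoys*, with basis vectors $e_j^+$ and $e_j^-$;
- two biases, with basis vectors $e'$ and $e''$;
- $2N$ private features for each *token* $i\in[N]$.

Let $z_i$ equal $+1$ on half of the features of token $i$ and $-1$ on the other half. Let $p$ carry $p^+$ on the signals and $p^-$ on the decoys, and let $\tilde p$ carry them the other way round.

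Let $Z$ be a bounded mean-zero variable with $\mathbb EZ^r=\tau$. A suitable multiple of the variable that equals $2$ with probability $1/3$ and $-1$ otherwise will do. Put $\rho=\min\{1/8,\ \varepsilon/(1+4\|Z\|_\infty^2)\}$. Then $\mathcal D_N$ is the following mixture, where $i,j,j'$ are independent and uniform, and unlisted positions are zero.

| Example type | Probability | Input | Label |
|---|---|---|---|
| token | $1/2$ | $x_0=e_j^++z_i$ | $1$ |
| link | $1/2-2\rho$ | $x_0=e_j^++e_{j'}^-$ | $1$ |
| probe | $\rho$ | $x_s=e'+u_sp$ for $1\le s\le m$ | $1$ |
| counterweight | $\rho$ | $x_0=e''+\tilde p$ | $1+\lVert Z\rVert_\infty-Z$ |

**Interpretation.** At a minimizer of the training objective, the signals share a value $b\in[0,1]$. The decoys, and the outputs of the tokens seen in training, equal $1-b$. The objective is indifferent to $b$, but only $b=1$ predicts correctly on unseen tokens.

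The probes move $b$ at a speed proportional to $\gamma^rM$. The counterweights move it the other way at a speed proportional to $\gamma^r\tau$. The comparison of $M$ with $\tau$ determines which end is reached.

### 3.2 Consequences for Replacements of Dropout

The case $r=2$ reproduces the qualitative findings of Wei et al.

**Corollary 3.2.** Let $m\ge2$ and $k^*\ge1$. There is a family $\mathcal D_N$ on which $\mathrm{Dropout}_k$ learns for $k\le k^*$ and fails for $k>k^*$, while corrected $\mathrm{Dropout}_k$ learns for every $k$.

*Proof.* Let $M_1=\mathbb E\zeta_1^2>0$ for dropout. Averaging divides this moment by $k$, and the correction restores it. Take $u=(1,0,\dots,0)$, $\sigma=1$, and $\tau$ strictly between $M_1/(k^*+1)$ and $M_1/k^*$. ∎

At $r=3$ the correction stops working.

**Corollary 3.3.** Let $m\ge2$ and $q\in(0,1)$. There is a single family $\mathcal D_N$ on which dropout learns and each of the following rules fails:

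1. $\mathrm{Dropout}_k$ for any $k\ge2$, whether alone, corrected, or with any fixed multiple of $\xi_{\rm approx}$ added;
2. the analytic rule, for any fixed $\mu>0$ and noise coefficient;
3. the Gaussian rule.

*Proof.* We first check that the third moment tensor of (2.2) is nonzero. If $q\ne1/2$, then $\mathbb E\eta_s^3=\lambda(\lambda-1)\ne0$, so $\mathbb E\zeta_1^3\ne0$. If $q=1/2$, then $\mathbb E\zeta_1^2\zeta_2=(6m-10)/(m+1)^3\ne0$. Hence some $u$ has $\mathbb E\langle u,\zeta\rangle^3=1$.

Averaging $k$ masks reduces this moment to $1/k^2$, and adding independent symmetric noise does not change it. For the rules in items 2 and 3 it is zero. Take $\tau=1/2$ and $\sigma=1$. ∎

Matching the skewness as well only moves the difficulty to a higher moment.

**Corollary 3.4.** For every rule whose signature differs in law from dropout's, there is a family $\mathcal D_N$ on which dropout learns and the rule fails.

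*Proof.* Dropout's signature has finite support, so its moments determine its law. By polarization, the two values of $\mathbb E\langle u,\zeta\rangle^r$ differ for some $u$ and some $r\ge2$. Put $\tau$ strictly between them and choose $\sigma$ in favor of dropout. ∎

This applies to rules that match as many moments as one likes. Take $q=1/2$ and $m\ge3$, and condition the masks on $\prod_s\eta_s=1$. They remain $(m-1)$-wise independent. Since $\psi$ is quadratic in $\eta$, all moments of the update of order at most $(m-1)/2$ agree with dropout's, at every weight vector and every example. However, the probability of keeping all units has doubled, so the signature differs and Corollary 3.4 applies.

**Remark (larger step sizes).** The restriction on $\gamma$ in (b) can be removed at the cost of one large input. Add a feature $e_*$, and with probability $1/2$ replace the example by $x_0=Se_*$, $y=S$, where $S=10N^5$. The new weight evolves on its own, by
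$$w\leftarrow w\big(1-\gamma S^2(w^2/2-1)\big).$$
If $\gamma>N^{-10}$, its first update takes it above $51$, and its magnitude grows from then on. The test loss then always exceeds $1$. If $\gamma\le N^{-10}$, Theorem 3.1 applies to the other examples and the steps spent on them, with the test loss halved. A rule that learns still does so at $\gamma=1/(4S^2)$, where the new weight converges geometrically to $\sqrt2$.

## 4 Characterizing the Third-Order Effect

Theorem 3.1 uses label noise and a skip connection to place the threshold. Covariance matching can fail without either.

Let $q=1/2$, $m=6$ and $x_0=0$, and give every example the label $7$. Each example belongs to a token and has five binary features. Two are *shared* by all tokens, and three are *private* to its own token. They occur at the following positions:
$$\text{shared: }\{1,2,3\},\ \{4,5,6\};\qquad\text{private: }\{1\},\ \{2,3,4,5\},\ \{6\}.$$
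The dropout objective is minimized when $h_1=\dots=h_6=1$ on every training example. This holds exactly when both shared coefficients equal some $b$ and all private coefficients of the training tokens equal $1-b$.

**Theorem 4.1.** Fix a training set with $n\ge1$ distinct tokens and any positive initial weights. Take a rule that has the mean and covariance of dropout at every $(h,y)$. Suppose that at $h=(0,1,\dots,1)$ and $y=7$, the third moments of $(\psi_1,\dots,\psi_6)$ are $\kappa\in[0,1]$ times those of dropout.

For every $\theta>0$, as $\gamma\to0$, the coefficients at step $\lfloor\theta/\gamma^3\rfloor$ converge in probability to the minimizer with parameter $b(\theta)$, where
$$\frac{d}{d\theta}\big[2\log b-3n\log(1-b)\big]=320+208\kappa-400\,b\tag{4.1}$$
and $b(0)\in(0,1)$ is the limit of gradient flow. In particular,
$$\lim_{\theta\to\infty}b(\theta)=\min\Big\{1,\ \frac45+\frac{13\kappa}{25}\Big\}.$$

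The proof is in Appendix B. If the private coefficients start at $\alpha$, the loss on an unseen token is $\frac12(7-6b-6\alpha)^2$. As $\alpha\to0$, the limits are as follows.

| Rule | $\kappa$ | Limiting $b$ | Loss on an unseen token |
|---|---|---|---|
| Dropout | $1$ | $1$ | $0.5$ |
| Corrected $\mathrm{Dropout}_2$ | $1/4$ | $0.93$ | $1.0082$ |
| Corrected $\mathrm{Dropout}_k$, $k\ge2$ | $1/k^2$ | $0.8+0.52/k^2$ | $\frac12(2.2-3.12/k^2)^2$ |
| Gaussian | $0$ | $0.8$ | $2.42$ |

**Interpretation.** The block sizes satisfy $3^2+3^2=1^2+4^2+1^2$, which cancels the usual drift of order $\gamma^2$. Their cubes do not balance, so the skewness of dropout contributes the term $208\kappa$. The remaining term $320-400b$ comes from fluctuations around the minimizers and depends only on the covariance. The limiting values do not depend on $n$, so the gap persists as long as most tokens are unseen.

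## 5 Related Work

Replacing gradient noise by another noise of the same covariance has support beyond dropout. Cheng et al. (2020) give experiments in which higher moments have little effect on test error. Wu et al. (2020) reach the same conclusion, and prove a bound that depends only on the covariance for least squares with a linear parametrization. Building on Blanc et al. (2020), Li, Wang and Arora (2022) derive the covariance-determined limit on the time scale $\gamma^{-2}$. Our separations for $r\ge3$ appear on longer time scales and are consistent with that limit.

The closest sample-complexity separations that we build on are those of HaoChen et al. (2021) and Li, Wang and Arora (2022), also for diagonal networks. They compare label noise with spherical noise or with no noise, so the covariances differ. For dropout, Zhang and Xu (2022) and Shalova et al. (2024) derive effective penalties from a modified equation and a small-noise limit, respectively.

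Higher moments are known to matter in other regimes. Camuto et al. (2021) argue that the implicit effect of Gaussian noise injection is skewed and heavy-tailed, and model it with stable noise of infinite variance. Azizian et al. (2024) describe the long-run law of SGD by large deviations, where the whole noise distribution governs exponentially rare transitions. Paulin and Whalley (2026) show that rare spikes can change the bias of Langevin sampling at fixed variance. In our examples the noise can be bounded, the time is polynomial in $1/\gamma$, and one chosen moment determines the test error.

Our proofs borrow several tools. Even et al. (2023) use the exact logarithmic form of (2.1) to study finite step sizes. The entropy potential in Appendix A comes from the analysis of exponentiated gradient (Kivinen and Warmuth, 1997). Appendix B uses the perturbed test function method (Kushner, 1984).

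## 6 Conclusion

On diagonal linear networks with batch size one, a rule satisfying (R1)–(R3) can match dropout's generalization on every problem only if it has the same signature law. The empirical replacements of Wei et al. therefore cannot become general guarantees by tuning their coefficients, shrinking the step size, or matching finitely many more moments.

Our constructions rely on exact cancellations, and larger batches introduce cross terms that disturb them. It remains open whether moments of every order matter at larger batch sizes, and which conditions on the data make covariance sufficient over long runs.

## Appendix A. Proof of Theorem 3.1

The constants $C$ and $c'>0$ may change from line to line. They do not depend on $N$, $n$, $\gamma$ or time. We assume that $n\le N$ and that $N$ is large. We write $\Delta$ for the change in one step, and $\mathbb E_t$ for expectation given the sample and the past.

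**The sample.** Let $\pi_P$ and $\pi_C$ be the empirical frequencies of probes and counterweights. Let $\bar y$ be the mean counterweight label, and let $\hat\tau$ be the mean of $(\bar y-y)^r$ over the counterweights. Put
$$v=\sigma(\pi_PM-\pi_C\hat\tau).$$
By the law of large numbers, for $n\ge n_0$ the following hold with probability at least $1-\delta/2$:

- each of the $J^2$ links has frequency at least $1/(8J^2)$;
- $\pi_P,\pi_C\ge\rho/2$;
- $v$ has the sign of $\sigma(M-\tau)$, and $|v|\ge\rho|M-\tau|/2$.

Fix such a sample.

**The objective.** Let $\beta^*$ equal $1$ on the signals, $1/(m+\mu)$ on $e'$, $\bar y$ on $e''$, and $0$ elsewhere. Since $\langle\beta^*,p\rangle=\langle\beta^*,\tilde p\rangle=0$, the empirical mean of $\ell_\mu$ has zero gradient at $\beta^*$. Its excess over the minimum is therefore
$$L(\beta)=\tfrac12(\beta-\beta^*)^\top H(\beta-\beta^*),\qquad H\succeq0,\quad\|H\|\le CN .$$
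By (R1), $\bar g:=\mathbb E_tg=H(\beta-\beta^*)$. Since $\mu>0$, $L$ is comparable to the empirical mean of $|h-h^*|^2$, where $h^*$ denotes the activations at $\beta^*$.

**The balance.** The $N$ positive features of token $i$ always share one coefficient $\alpha_i^+$, and the negative ones share $\alpha_i^-$. The token's output is $f_i=N(\alpha_i^+-\alpha_i^-)$. Unseen tokens keep $\alpha_i^\pm=1/2$. Writing $\beta_j^\pm$ for the signal and decoy coefficients, define the *balance*
$$I=\sum_j\log\frac{\beta_j^+}{\beta_j^-}-\sum_i\log(2\alpha_i^+).$$
Initially $I=0$.

Let $B=1+\max\{1,4L(0),L(\beta_{\rm init})\}$, so that $B\le C$. Call a state *good* if all weights are positive, $L\le B$, and $\alpha_i^+\alpha_i^-\le1/4$ for all $i$. Call a step *small* if $\gamma\|g\|_\infty\le1/2$.

At a good state, $|h|\le C$ on links, probes and counterweights. This bounds the signals, decoys and biases. The squared residuals of the token examples sum to at most $2nB$. Together with $\min(\alpha_i^+,\alpha_i^-)\le1/2$, this gives
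$$|f_i|\le C\sqrt N,\qquad\sum_i|f_i|\le Cn,\qquad\alpha_i^\pm\le\frac12+\frac{|f_i|}N .\tag{A.1}$$
Consequently, at a good state,
$$\max_j\beta_j\le C,\qquad|g|\le C\Lambda N,\qquad|\langle g,\beta-\beta^*\rangle|\le C\Lambda N,\tag{A.2}$$
where the last bound uses $\langle g,\beta-\beta^*\rangle=\langle\psi,h-h^*\rangle$.

The theorem follows from two lemmas.

**Lemma A.1.** With probability at least $1-C\gamma$, all states up to time $\gamma^{-A}$ are good and all steps up to that time are small.

**Lemma A.2.** With probability at least $1-CN^2\gamma$, the event of Lemma A.1 holds and
$$\operatorname{sgn}(v)\,I_t\ge\frac{|v|}4\gamma^rt-\frac1{10}\qquad\text{for all }t\le\gamma^{-A},\tag{A.3}$$
$$\frac1T\sum_{t<T}L_t\le C\sqrt\gamma\qquad\text{for all }\gamma^{-2}\le T\le\gamma^{-A}.\tag{A.4}$$

*Proof of Theorem 3.1.* Work on the event of Lemma A.2. For a large constant $C_0$, call a time $t$ *typical* if
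$$L_t\le N^{-3}\qquad\text{and}\qquad\operatorname{sgn}(v)I_t\ge C_0N\log N .$$
Since $\sqrt\gamma\le N^{-5}$ and $T\ge N^2\gamma^{-r}$, all but an $O(\log N/N)$ fraction of the times $t<T$ are typical. At a typical time, $|h-h^*|=O(1/N)$ on every training example.

*Case $v>0$.* The signals are bounded. So at a typical time, some decoy or some $\alpha_i^+$ is at most $N^{-2}$.

If it is a decoy, a link shows that some signal is at least $1-O(1/N)$. If it is $\alpha_i^+$, then token $i$ has been seen and $f_i\le1/N$, so a training example with that token gives the same conclusion. The links then force every decoy to be $O(1/N)$ and every signal to be $1+O(1/N)$. It follows that every $f_i$ is $O(1/N)$.

The test loss is thus $o(1)$ on tokens and links. It is at most $\frac12+o(1)$ on probes and at most $2\|Z\|_\infty^2+o(1)$ on counterweights. The total is at most $\varepsilon/2+o(1)$, which proves (a).

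*Case $v<0$.* By (A.1), $\sum_i\log(2\alpha_i^+)\le Cn/N$. Choose $c\le1/10$ small enough that this is at most $1/2$. Then (A.3) gives, at every time,
$$\sum_j\log(\beta_j^+/\beta_j^-)\le\tfrac1{10}+\tfrac12<\log2 .$$
So some $j$ has $\beta_j^+\le2\beta_j^-$.

If $\beta_j^+\le4/5$, the error on unseen tokens with signal $j$ is at least $1/5$. Otherwise the error on the link $(j,j)$ is at least $1/5$. Each of these kinds of example has probability at least $1/(4J^2)$. Hence the test loss is at least $1/(200J^2)=4^{-r}/50$.

At a typical time, $I_t\le-C_0N\log N$ and the decoys are bounded, so some signal is at most $1/N$. The links force every signal to be $O(1/N)$. Unseen tokens then contribute at least $\frac12\cdot\frac9{10}\cdot\frac12-o(1)>\frac15$ to the test loss. This proves (b). ∎

### A.1 Proof of Lemma A.1

A small step keeps the weights positive. It multiplies $\alpha_i^+\alpha_i^-$ by either $1$ or $(1-\gamma^2\psi_0^2)^2\le1$. So it suffices to control $L$ and the sizes of the steps.

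From a good state, $\Delta\beta_j=\beta_j(-2\gamma g_j+\gamma^2g_j^2)$, so $|\Delta\beta|\le C\Lambda^2\gamma N$. Also $|\bar g|^2\le2\|H\|L\le CN$. Substituting into $\Delta L=\langle\bar g,\Delta\beta\rangle+\frac12\Delta\beta^\top H\Delta\beta$ gives
$$\mathbb E_t\Delta L\le-2\gamma\sum_j\beta_j\bar g_j^2+C\gamma^2N^3,\qquad|\Delta L|\le C\Lambda^4\gamma N^{3/2}.$$

Suppose that $L\ge B-1$. By Cauchy–Schwarz for $H$,
$$\langle\beta,\bar g\rangle=2L+\langle\beta^*,\bar g\rangle\ge2L-2\sqrt{L\cdot L(0)}\ge L\ge1 .$$
Therefore $\sum_j\beta_j\bar g_j^2\ge\langle\beta,\bar g\rangle^2/\sum_j\beta_j\ge c'N^{-2}$.

Let $U=(L-B+1)_+$ and $l=2A+2$. At a good state $U\le1$, and Taylor's formula gives
$$\mathbb E_t\Delta(U^l)\le-c'\gamma N^{-2}U^{l-1}+C\gamma^2N^3U^{l-2}+C(\gamma N^{3/2})^l .$$
The first two terms have a positive sum only when $U\le C\gamma N^5$. Hence the right side is at most $C(\gamma N^5)^l\le C\gamma^{A+1}$.

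Stop the process at the first state that is not good or that follows a step that is not small. Initially $U=0$, so by Markov's inequality the process stops with $U>1$ by time $\gamma^{-A}$ with probability at most $C\gamma$. By (A.2), a step from a good state fails to be small with probability at most $C(\gamma N)^l\le C\gamma^{A+1}$. A union bound finishes the proof. ∎

### A.2 Proof of Lemma A.2

**Change in the balance.** Consider a small step from a good state.

A token or link example multiplies one numerator and one denominator of $e^I$ by the same factor, so $\Delta I=0$. Set $X=0$ for these examples. Set $X=\sigma\langle u,(\psi_1,\dots,\psi_m)\rangle^r$ for a probe, and $X=-\sigma(h_0-y)^r$ for a counterweight. Expanding the logarithms and using (3.1) and (R3), we get
$$|\Delta I-\gamma^rX|\le C\gamma^{r+1}\Lambda^{r+1}.$$

At $\beta^*$, the mean of $X$ is exactly $v$. On probes and counterweights, $|h-h^*|\le C\sqrt L$. Thus (R2) gives
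$$|\mathbb E_tX-v|\le C\sqrt L,\qquad\mathbb E_tX^2\le C .$$

**Paying for the error $C\sqrt L$.** Define the potential
$$\Phi=\sum_j\Big[\beta_j-\beta_j^*-\beta_j^*\log\frac{\beta_j}{\beta_j^*}\Big]\ge0,$$
where the logarithmic term is omitted when $\beta_j^*=0$. Initially $\Phi_0\le CN^2$.

For $|x|\le1/2$ we have $-\log(1-x)\le x+x^2$. So a small step from a good state satisfies
$$\Delta\Phi\le-\gamma V,\qquad V:=2\langle g,\beta-\beta^*\rangle-C\gamma\Lambda^2N^2 .$$
Here $\mathbb E_tV\ge4L-C\gamma N^2$ and $\mathbb E_tV^2\le CN^2$.

For a constant $K$, put $Y=\operatorname{sgn}(v)X-C\gamma\Lambda^{r+1}+KV$. Then
$$\Delta\big[\operatorname{sgn}(v)I-K\gamma^{r-1}\Phi\big]\ge\gamma^rY .$$
Choose $K$ so that $C\sqrt L-4KL\le|v|/4$ for all $L\ge0$. For large $N$ we obtain $\mathbb E_tY\ge|v|/2$ and $\mathbb E_tY^2\le CN^2$.

**Fluctuations.** We use the Hájek–Rényi inequality for martingales (Chow, 1960). If $(D_t)$ are martingale differences and $0<c_1\le c_2\le\cdots$, then
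$$\Pr\big(\exists t:\ |D_1+\dots+D_t|\ge c_t\big)\le\sum_t\mathbb ED_t^2/c_t^2 .$$
Apply it to $V-\mathbb E_tV$ and to $Y-\mathbb E_tY$, stopped as in Section A.1, with $c_t=\sqrt\gamma\,t+\gamma^{-3/2}$. Each failure probability is at most $CN^2\gamma$.

Outside these failures, and on the event of Lemma A.1, we sum over the steps and use $\Phi\ge0$:
$$\operatorname{sgn}(v)I_t\ge\gamma^r\big(|v|t/2-c_t\big)-K\gamma^{r-1}\Phi_0,$$
$$4\sum_{t<T}L_t\le\Phi_0/\gamma+C\gamma N^2T+c_T .$$
Since $r\ge2$ and $\gamma\le N^{-10}$, these imply (A.3) and (A.4). ∎

## Appendix B. Proof of Theorem 4.1

We discard the features of unseen tokens, which never move. Constants may now depend on the training set, the initialization, the rule and $\theta$.

Let $Q=\mathbf 1\mathbf 1^\top+\mathrm{Id}\in\mathbb R^{6\times6}$. For token $i$, let $\pi_i$ be its frequency and let $e_i=(h_1,\dots,h_6)-\mathbf 1$. The excess objective is $L=\frac12\sum_i\pi_ie_i^\top Qe_i$. Its zero set in the positive orthant is a curve $\Gamma$, parametrized by $b\in(0,1)$.

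Write $H=\nabla_w^2L$. Since $L$ is quadratic in $\beta$ and vanishes on a line, the kernel of $H$ on $\Gamma$ is exactly the tangent direction.

Let $\chi_j\in\{0,1\}^6$ indicate the positions of feature $j$. Put $a_j=1$ for shared features and $a_j=-1$ for private ones, and let $I=\sum_ja_j\log\beta_j$. On $\Gamma$, $I$ is the bracket in (4.1). Summing over the five features of one example, define
$$P=\sum_ja_j\chi_j\chi_j^\top .$$
Each position lies in one shared block and one private block. So $\sum_ja_jg_j=0$ and $P$ has zero diagonal. Also $\mathbf 1^\top P\mathbf 1=18-18=0$.

### B.1 Moment Computations

Here $\psi$ denotes $(\psi_1,\dots,\psi_6)$. Let $R=\sum_sh_s-7$. The mean of $\psi_s$ is $\bar\psi_s=R+h_s$, so $\bar\psi=Qe_i$. For dropout and $s\ne s'$, conditioning on both units being kept gives
$$\mathbb E\psi_s\psi_{s'}=(R+h_s+h_{s'})^2+|h|^2-h_s^2-h_{s'}^2=2\bar\psi_s\bar\psi_{s'}+|h|^2-R^2 .$$
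The rule has the same second moments. By the two properties of $P$,
$$\varphi(w):=\mathbb E_t\sum_ja_jg_j^2=2\sum_i\pi_i(Qe_i)^\top P(Qe_i).\tag{B.1}$$
In particular, $\varphi$ and its gradient vanish on $\Gamma$.

On $\Gamma$ we have $\mathbb E\psi_s\psi_{s'}=5$ and $\mathbb E\psi_s^2=10$, so $\mathbb E\psi\psi^\top=5Q$. Hence the stochastic gradient with respect to $w$ has second moment matrix $5H$ there.

Next, $(Q\chi_j)^\top P(Q\chi_j)=\sum_{j'}a_{j'}(\chi_{j'}^\top Q\chi_j)^2$ takes the following values:

- $12^2+9^2-4^2-14^2-3^2=4$ for each shared feature;
- $4^2+3^2-2^2-4^2-1^2=4$ for each private singleton;
- $14^2+14^2-4^2-20^2-4^2=-40$ for the private block of size four.

Since $\partial e_i/\partial w_j=w_j\chi_j$ for the features of example $i$, and $w_j^2=2\beta_j$, on $\Gamma$ we obtain
$$\operatorname{tr}\nabla_w^2\varphi=8\,[\,8b-32(1-b)\,]=320b-256 .\tag{B.2}$$

For the third moments, dropout's $\psi$ is exchangeable on $\Gamma$. For a block of size $l$, $\mathbb Eg_j^3$ is therefore $l^3\,\mathbb E\psi_1\psi_2\psi_3$ plus multiples of $l^2$ and $l$. These lower-order terms cancel in the signed sum. Conditioning on three units being kept gives
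$$\mathbb E\psi_1\psi_2\psi_3=\mathbb E(2+\eta_4+\eta_5+\eta_6)^3=26 .$$
So for the given rule, on $\Gamma$,
$$\mathbb E_t\sum_ja_jg_j^3=26\kappa\,(54-66)=-312\kappa .\tag{B.3}$$

### B.2 Localization

Gradient flow conserves $I$. It also decreases the potential $\Phi$ of Section A.2, centered at $b=1/2$, at rate $4L$. So it stays in a compact subset of the positive orthant and converges to the unique point $b(0)\in\Gamma$ with the initial value of $I$.

Over $O(1/\gamma)$ steps, the iterates converge to gradient flow in probability. We may therefore restart the clock arbitrarily close to $b(0)$, with $I$ changed by $o(1)$.

The right side of (4.1) is bounded, so $b([0,\theta])$ lies in the interior of a compact arc of $\Gamma$. Stop the process when it leaves a thin tube around this arc. In the tube, write $w=\bar w+\nu$, where $\bar w$ is the nearest point of $\Gamma$. There $L$, $|\nabla_wL|^2$ and $|\nu|^2$ are comparable, and
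$$\mathbb E_t\Delta L\le-c'\gamma L+C\gamma^2,\qquad|\Delta L|\le C\Lambda^4(\gamma\sqrt L+\gamma^2).$$
Taylor's formula and Young's inequality give $\mathbb E_tL_{t+1}^4\le(1-c'\gamma)L_t^4+C\gamma^5$. Before the exit time, it follows that
$$\mathbb E|\nu_t|^l\le C(e^{-c'\gamma t}+\gamma^{l/2}),\qquad l=1,2,3 .\tag{B.4}$$

By the supermartingale maximal inequality, the process leaves through the side of the tube within $\theta/\gamma^3$ steps with probability at most $C(L_0^4+\gamma^2)$. This is as small as we wish. By (R2), with probability $1-o(1)$ all these steps are small.

### B.3 Averaging

On a small step,
$$\Delta I=-\gamma^2\sum_ja_jg_j^2-\tfrac23\gamma^3\sum_ja_jg_j^3+O(\gamma^4\Lambda^4).$$
The remainders sum to $O(\gamma)$ in expectation, so we drop them. By (B.1), (B.3) and (R2), what is left has conditional mean
$$-\gamma^2\varphi+208\kappa\gamma^3+O(\gamma^3|\nu|).$$

We remove the term $\varphi$ with a corrector. For $\bar w\in\Gamma$, let $S(\bar w)$ be the symmetric matrix, supported on the normal space, that solves
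$$HS+SH=\nabla_w^2\varphi .$$
It exists and is smooth in $\bar w$, because $H$ is positive definite on that space. Put $G(w)=\frac12\nu^\top S(\bar w)\nu$ in the tube, and extend $G$ smoothly with compact support. Then
$$\langle\nabla L,\nabla G\rangle=\nu^\top HS\nu+O(|\nu|^3)=\varphi+O(|\nu|^3).$$
Also $\frac12\operatorname{tr}(S\cdot5H)=\frac54\operatorname{tr}\nabla_w^2\varphi=400b-320$ by (B.2), where $b$ is the parameter of $\bar w$. Hence
$$\mathbb E_t\Delta G=-\gamma\varphi+\gamma^2(400b-320)+O(\gamma|\nu|^3+\gamma^2|\nu|+\gamma^3).$$
The increments of $I-\gamma G$ therefore have conditional mean
$$\gamma^3(320+208\kappa-400b)+O(\gamma^2|\nu|^3+\gamma^3|\nu|+\gamma^4)$$
and conditional variance $O(\gamma^4)$.

Sum over at most $\theta/\gamma^3$ steps. By (B.4), the error terms total $O(\sqrt\gamma)$ in expectation. The martingale part has variance $O(\gamma)$, so it vanishes uniformly in probability. Moreover, $\gamma G=O(\gamma)$, and $b$ is a Lipschitz function of $I$ up to an error $O(|\nu|)$.

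Gronwall's inequality now shows that $I$ follows (4.1) uniformly, in probability, until the exit time. This also rules out an exit through the ends of the tube. Together with (B.4), it gives the claimed convergence of the coefficients.

Finally, the bracket in (4.1) is an increasing bijection from $(0,1)$ onto $\mathbb R$. The right side is decreasing in $b$ and vanishes at $\frac45+\frac{13\kappa}{25}$. So $b(\theta)$ converges to this value when it is below $1$, and to $1$ otherwise. ∎
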